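\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{hypotheses}[equation]{Hypotheses}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\aa}{\mathsf{a}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Step}[1]{\par\medskip\noindent$\bullet$\ \emph{#1.}}

\title{The Schrödinger system of an infinite gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

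\begin{document}

\begin{abstract}
For probability marginals, the Schrödinger system of a bounded convolution kernel can be solved without any integrability condition. We determine what remains of this in infinite volume, when the marginals are stationary ergodic random measures on $\Rd$ with the same intensity. If the kernel is integrable with a power tail, every such pair has exactly one stationary solution. It is the limit of the Fortet--Sinkhorn iteration and of the finite-volume solutions. The cost per unit volume may be infinite, and no mixing is assumed. Among the kernels with tail $|z|^{-s}e^{-\kappa|z|^\gamma}$, we find all those for which a solution always exists: the relativistic kernel is one of them, the heat kernel is not. In dimension $d\ge2$, power laws are the only ones for which existence and uniqueness always hold.
\end{abstract}

\maketitle
\tableofcontents

Schrödinger's article \cite{Sch31} is about a gas of independent particles which is observed at two instants. Suppose that the particles move in $\Rd$ with a transition density $\theta(y-x)$, where $\theta$ is positive and continuous, and that the observed distributions are $\mu$ and $\nu$. The most likely joint distribution of the initial and final positions has the \emph{product form}
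\begin{align}\label{eq-prod}
\pi(dxdy)=\theta(y-x)\,\aa(dx)\bb(dy),
\end{align}
where the $\sigma$-finite measures $\aa$ and $\bb$ solve the Schrödinger system
\begin{align}\label{eq-sys}
\aa(dx)\int\theta(y-x)\,\bb(dy)=\mu(dx),\qquad
\bb(dy)\int\theta(y-x)\,\aa(dx)=\nu(dy).
\end{align}
We call $\pi$, rather than $(\aa,\bb)$, the solution.

When $\mu$ and $\nu$ are probability measures, $\pi$ is usually obtained by minimizing a relative entropy, which has to be finite. Fortet \cite{Fort40} proceeded differently. Revisiting his proof, Léonard \cite{Leo19} stressed that for bounded, radial and eventually non-increasing kernels it asks nothing of the marginals, and he singled out this absence of integrability conditions as the feature to develop. Ghosal, Nutz and Bernton \cite{GNB22} have since proved existence and uniqueness for all bounded positive continuous kernels and all probability marginals; see also \cite{NW23} for stability.

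A homogeneous gas which fills the space has infinite mass. It is described by a stationary random measure, and its evolution should be stationary too. The question addressed in this article is: \emph{for which kernels does Fortet's theorem survive the thermodynamic limit?}

\subsection*{Motivation}

Jointly stationary ergodic random measures with the same intensity always admit a stationary coupling \cite{LT09}, and one can be built by the stable marriage algorithm \cite{HHP06,HK16}. Selecting a coupling by a variational principle is harder. The optimal transport theory of Huesmann and Sturm \cite{HS13,Hue16} assumes a finite cost per unit volume, and in \cite{HM23} the cost function is adapted to the marginals in order to make it finite. Without this assumption, one relies on local optimality. Holroyd, Janson and Wästlund \cite{HJW22} constructed stationary locally optimal matchings of Poisson processes for the costs $|y-x|^\gamma$ with $\gamma<1$. Huesmann, Mattesini and Otto \cite{HMO21,HMO23} proved that there are none in the plane when $\gamma>1$.

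The product form \eqref{eq-prod} is the entropic counterpart of local optimality. To my knowledge, the system \eqref{eq-sys} has not been solved for general stationary marginals. We shall see that the answer depends sharply on the tail of $\theta$, which plays no role for probability marginals.

\section{Main results}

Random measures are locally finite, translations act diagonally on $\Rd\times\Rd$, and $Q_L:=[-L/2,L/2)^d$. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

A pair $(\mu,\nu)$ of random measures on $\Rd$ is \emph{admissible} if it is jointly stationary and ergodic, and $\EE\mu(Q_1)=\EE\nu(Q_1)=1$. A \emph{stationary solution} is a stationary random measure $\pi$, possibly defined on an extension of the probability space, which almost surely has the product form and the marginals $\mu$ and $\nu$. It is \emph{unique} if any two jointly stationary solutions coincide almost surely.

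\subsection*{First theorem}

There are two natural ways to approach a solution. The first is the Fortet--Sinkhorn iteration \cite{Fort40,Sin67}, started from $u_0=1$:
\begin{align}\label{eq-iter}
v_n(y):=\int\frac{\theta(y-x)}{u_n(x)}\,\mu(dx),\qquad
u_{n+1}(x):=\int\frac{\theta(y-x)}{v_n(y)}\,\nu(dy),
\end{align}
with $\pi_n(dxdy):=\theta(y-x)u_n(x)^{-1}v_n(y)^{-1}\mu(dx)\nu(dy)$. The second is to restrict $\mu$ and $\nu$ to $Q_L$, normalize both restrictions to the mass $L^d$, and take Fortet's solution $\pi^L$ for these finite marginals. We set $\pi^L=0$ if one restriction vanishes.

\begin{theorem}\label{res-A}
Suppose that $\log\theta$ is uniformly continuous and that $\theta(z)\asymp(1+|z|)^{-s}$ for some $s>d$. For every admissible pair $(\mu,\nu)$, the Schrödinger system \eqref{eq-sys} has a unique stationary solution $\pi$. It is a measurable function of $(\mu,\nu)$, and
\begin{align*}
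\lim_{n\to\infty}\EE\,|\pi_n-\pi|(Q_1\times\Rd)=0,\qquad
\lim_{L\to\infty}L^{-d}\,\EE\,|\pi^L-\pi|(Q_L\times\Rd)=0.
\end{align*}
\end{theorem}

\begin{proof}
See the end of Section \ref{sec-main}.
\end{proof}

\begin{remarks}\
\begin{enumerate}[(a)]
\item The theorem covers pairs for which every stationary coupling has infinite cost $-\log\theta$ per unit volume. Indeed, by \eqref{eq-mt} below, a finite cost forces $L^{-d}\EE|\mu(Q_L)-\nu(Q_L)|=O(1/\log L)$, whereas ergodic averages may converge arbitrarily slowly \cite{Kre78}.
\item By uniqueness, the solution inherits every symmetry of the kernel. For a radial $\theta$, it commutes with isometries and with the exchange of $\mu$ and $\nu$.
\end{enumerate}
\end{remarks}

\subsection*{Second theorem}

Existence only requires that two steps of the motion cover a long distance by means of a single big jump.

\begin{hypotheses}\label{hyp}
The kernel $\theta$ is integrable, $\log\theta$ is uniformly continuous, and
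\begin{align*}
K(R):=\sup_{y\in\Rd}\ \int_{\{|z|\ge R,\ |y-z|\ge R\}}\frac{\theta(z)\theta(y-z)}{\theta(y)}\,dz\ \underset{R\to\infty}{\longrightarrow}\ 0.
\end{align*}
\end{hypotheses}

The function $K$ is borrowed from the theory of convolution equivalent densities and of Lévy heat kernels \cite{KS19,KP21}.

\begin{theorem}\label{res-B}
Under the Hypotheses \ref{hyp}, every admissible pair has a stationary solution.
\end{theorem}

\begin{proof}
By Lemma \ref{res-marg}, Proposition \ref{res-comp} applies to the iterates $\pi_n$.
\end{proof}

\subsection*{Both theorems are sharp}

Consider the positive continuous kernels such that
\begin{align}\label{eq-family}
\theta(z)\sim \mathrm{const}\cdot|z|^{-s}e^{-\kappa|z|^\gamma},\qquad |z|\to\infty,
\end{align}
with $s\ge0$, $\kappa\ge0$ and $\gamma>0$. When $\kappa=0$, we agree that $\gamma=1$.

\begin{theorem}\label{res-C}
Let $\theta$ satisfy \eqref{eq-family}.
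\begin{enumerate}[(a)]
\item Every admissible pair has a stationary solution if and only if one of the following holds:
\begin{enumerate}[(i)]
\item $\kappa=0$ and $s>d$;
\item $\kappa>0$ and $\gamma<1$;
\item $\kappa>0$, $\gamma=1$ and $s>(d+1)/2$.
\end{enumerate}
In all other cases, when $d\le2$, two independent Poisson processes have no stationary solution.
\item Let $d\ge2$. Every admissible pair has a unique stationary solution if and only if \emph{(i)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
See the end of Section \ref{sec-nonex}.
\end{proof}

\subsection*{Outline of the rest of the article}

Section \ref{sec-ex} checks the Hypotheses \ref{hyp} on examples, and Section \ref{sec-informal} describes the ideas. After the preliminaries of Section \ref{sec-prelim}, Theorems \ref{res-A} and \ref{res-B} are proved in Section \ref{sec-main}. The last two sections contain the negative results.

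\section{Examples and some comments}\label{sec-ex}

\subsection*{Testing the Hypotheses \ref{hyp}}

The following computation is known, see \cite{KS19,KP21}; we recall it because \eqref{eq-ratio} is needed later. Suppose that $\theta(z)\asymp(1+|z|)^{-s}e^{-\kappa|z|^\gamma}$ with $\gamma\le1$. Write $y=|y|e$ with $|e|=1$. If $|z|\le|y-z|$, then
\begin{align}\label{eq-ratio}
\frac{\theta(z)\theta(y-z)}{\theta(y)}\le C(1+|z|)^{-s}\times
\begin{cases}
e^{-\kappa(2-2^\gamma)|z|^\gamma},&\gamma<1,\\
e^{-\kappa(|z|-z\cdot e)},&\gamma=1.
\end{cases}
\end{align}
This follows from $|y|\le2|y-z|$, from $(a+b)^\gamma-b^\gamma\le(2^\gamma-1)a^\gamma$ for $0\le a\le b$, and from $|y-z|\ge|y|-z\cdot e$. The region $|z|\ge|y-z|$ is symmetric. Hence $K(R)\to0$ when $\kappa>0$ and $\gamma<1$. For $\gamma=1$, put
\begin{align*}
Z_R:=\int_{\{|z|\le R\}}(1+|z|)^{-s}e^{-\kappa(|z|-z_1)}\,dz,\qquad 0<R\le\infty.
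\end{align*}
Then $K(R)\to0$ as soon as $Z_\infty<\infty$. For $\kappa=0$ this means $s>d$. For $\kappa>0$, the integral of $e^{-\kappa(|z|-z_1)}$ on the sphere of radius $r\ge1$ is of order $r^{(d-1)/2}$, so it means $s>(d+1)/2$.

Under \eqref{eq-family} with $\gamma\le1$, $\log\theta$ is uniformly continuous. Therefore the Hypotheses \ref{hyp} hold in the cases (i), (ii), (iii) of Theorem \ref{res-C}. They also hold in the setting of Theorem \ref{res-A}.

\subsection*{Three free motions}

The kernel of $e^{-t(-\Delta)^{\alpha/2}}$, $0<\alpha<2$, has $\kappa=0$ and $s=d+\alpha$. For Lévy flights the problem is thus always well posed.

The relativistic kernel, that of $e^{-t\sqrt{\kappa^2-\Delta}}$ with $\kappa>0$, has $\gamma=1$ and $s=(d+2)/2$. A solution always exists. For two planar Poisson processes, Proposition \ref{res-ideal} shows that every stationary solution has a slope $m$ with $|m|=\kappa$. Each ergodic solution therefore selects a direction and breaks the rotational symmetry.

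The heat kernel has $\gamma=2$. In every dimension, some admissible pairs have no stationary solution.

\subsection*{Personal comments}

Two questions are left open. I do not know whether uniqueness always holds in case (ii) when $d=1$. Also, Theorem \ref{res-A} asserts uniqueness among stationary solutions only. It would be interesting to know whether a typical realization of $(\mu,\nu)$ can have other solutions.

\section{Informal presentation of the proofs}\label{sec-informal}

\subsection*{Existence}

Along a sequence of approximate solutions, mass may escape to infinity. By stationarity, if some mass leaves a neighbourhood of the origin for infinity, some other mass must enter it from infinity. Under the Hypotheses \ref{hyp}, these two long trips are much less likely than a single trip between their remote ends. So nothing escapes. This is an entropic relative of the quasistability argument of \cite{HJW22}, and it also uses the ``zero somewhere, zero everywhere'' dichotomy of Fortet's proof \cite{Leo19}.

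\subsection*{Uniqueness}

The symmetrized relative entropy of two solutions in $Q_L$ is a boundary term. It involves a mass $o(L^d)$, multiplied by potentials which may be as large as $\log L$. This is not enough, because no rate is available in the $o(L^d)$. However, a power law is almost constant on jumps of length comparable to $L$. These jumps therefore see the potentials only through four averages, which can be bounded.

\subsection*{Counterexamples}

With a stretched exponential kernel, a point of $\nu$ can be made to communicate only with its two nearest points of $\mu$. One can then print a well insulated electrical circuit in the plane, and run a current through it from infinity in either direction. With lighter tails, long jumps are too costly to compensate for the density fluctuations of a Poisson process.

\section{Preliminary results}\label{sec-prelim}

\subsection*{Stationary random measures}

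The intensity of a stationary random measure $\xi$ on $\Rd$ is $\av\xi:=\EE\xi(Q_1)$. If it is finite, the ergodic theorem \cite[Ch.~10]{Kal02} states that for every box $B$,
\begin{align}\label{eq-erg}
L^{-d}\xi(LB)\longrightarrow\bar\xi\,|B|\qquad\textrm{almost surely and in }L^1,
\end{align}
where the \emph{density} $\bar\xi$ is the conditional expectation of $\xi(Q_1)$ given the invariant $\sigma$-field $\mathcal I$. In particular,
\begin{align}\label{eq-rare}
\xi_M\downarrow0\ \textrm{ and }\ \av{\xi_1}<\infty\quad\implies\quad\bar\xi_M\downarrow0\ \textrm{ almost surely}.
\end{align}
For a stationary random measure $\pi$ on $\Rd\times\Rd$, set $\av\pi:=\EE\pi(Q_1\times\Rd)$. If this is finite, translation invariance of $\EE\pi$ yields a finite measure $q$, the \emph{displacement measure}, such that
\begin{align}\label{eq-mt}
\EE\int\varphi\,d\pi=\iint\varphi(x,x+z)\,dx\,q(dz),\qquad\forall\varphi\ge0.
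\end{align}
Consequently, both marginals of $\pi$ have intensity $\av\pi$. Applying this to $\1_A\pi$ with $A\in\mathcal I$, we see that they have the same density. This is the mass transport principle.

\subsection*{Potentials}

Suppose that $\log\theta$ is uniformly continuous, and let $\omega$ be a finite continuous modulus of continuity for it. Let $\pi\ne0$ have the product form and locally finite marginals $\mu,\nu$. Its \emph{potentials} are
\begin{align*}
u(x):=\int\theta(y-x)\,\bb(dy),\qquad v(y):=\int\theta(y-x)\,\aa(dx).
\end{align*}
They satisfy $\mu=u\aa$, $\nu=v\bb$ and
\begin{align}\label{eq-harnack}
u(x)\le e^{\omega(|x-x'|)}u(x'),\qquad v(y)\le e^{\omega(|y-y'|)}v(y').
\end{align}
Hence they are positive, finite and continuous everywhere. They are defined up to $(u,v)\mapsto(tu,v/t)$, but their product
\begin{align*}
w(x,y):=u(x)v(y)=\int\frac{\theta(y'-x)\theta(y-x')}{\theta(y'-x')}\,\pi(dx'dy')
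\end{align*}
is a measurable function of $\pi$ which commutes with translations. We have $\pi=\theta(y-x)\,w^{-1}\mu\otimes\nu$ and, by \eqref{eq-harnack},
\begin{align}\label{eq-low}
w(x,y)=\int\theta(y-x')\frac{u(x)}{u(x')}\,\mu(dx')\ge\int\theta(y-x')e^{-\omega(|x-x'|)}\,\mu(dx').
\end{align}

\subsection*{A midpoint estimate}

Assume the Hypotheses \ref{hyp}. Note that $K(0)\le K(R)+2e^{\omega(R)}\int\theta$ is finite. Define $u^R$ and $v^R$ as $u$ and $v$, with the integrals restricted to $|y-x|\ge R$.

We say that a random measure $\pi$ of product form is \emph{homogeneous with bound $C$} in either of two cases:
\begin{enumerate}
\item[(S)] $\pi$ is stationary and $\av\pi\le C$;
\item[(F)] $\pi$ is a random measure $\hat\pi$ seen from an independent uniform point of a cube $B$, and the expected total mass of $\hat\pi$ is at most $C|B|$.
\end{enumerate}

\begin{lemma}\label{res-mid}
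If $\pi$ is homogeneous with bound $C$, then $\EE[u^R(0)v^R(0)]\le CK(R)$ for all $R\ge0$.
\end{lemma}

\begin{proof}
For every $z$,
\begin{align*}
u^R(z)v^R(z)=\int\1_{\{|z-x|\ge R,\ |y-z|\ge R\}}\frac{\theta(z-x)\theta(y-z)}{\theta(y-x)}\,\pi(dxdy),
\end{align*}
and the $dz$-integral of the integrand is at most $K(R)$. In case (F), integrate this identity for $\hat\pi$ over $z\in B$. In case (S), take $z=0$ and apply \eqref{eq-mt}.
\end{proof}

\section{Solving the stationary system}\label{sec-main}

The Hypotheses \ref{hyp} hold throughout this section. Measures converge in the vague topology, and functions locally uniformly.

\subsection*{No mass escapes to infinity}

\begin{proposition}[Compactness]\label{res-comp}
Let $\pi_n$ be homogeneous with a common bound $C$; in case \emph{(F)}, assume that the sides of the cubes tend to infinity. Suppose that the marginals $(\mu_n,\nu_n)$ converge in law to a stationary pair $(\mu,\nu)$ such that $\bar\mu=\bar\nu>0$ almost surely. Then $(\mu_n,\nu_n,w_n,\pi_n)$ is tight. For each limit point $(\mu,\nu,w,\pi)$, the measure $\pi$ is a stationary solution with marginals $\mu,\nu$, and $w$ is the product of its potentials.
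\end{proposition}

\begin{proof}
Since $\mu\ne0$, the event $\{\pi_n=0\}$ has vanishing probability and can be ignored. Normalize the potentials by $u_n(0)=1$. Then $v_n(0)=w_n(0,0)$ is tight in $(0,\infty)$, by Lemma \ref{res-mid} with $R=0$ and by \eqref{eq-low}. With \eqref{eq-harnack} and Ascoli's theorem, $(\log u_n,\log v_n)$ is tight.

Extract a subsequence and use Skorokhod's representation, so that $(\mu_n,\nu_n,u_n,v_n)\to(\mu,\nu,u,v)$ almost surely. Then $\aa_n\to\aa:=\mu/u$, $\bb_n\to\bb:=\nu/v$ and $\pi_n\to\pi:=\theta(y-x)\,\aa\otimes\bb$. The limit $(\mu,\nu,w,\pi)$ is stationary. In case (F), this is because a fixed translation changes the law of the uniform point by $o(1)$ in total variation.

Define the defects
\begin{align*}
u^\infty(x):=u(x)-\int\theta(y-x)\,\bb(dy),\qquad v^\infty(y):=v(y)-\int\theta(y-x)\,\aa(dx).
\end{align*}
Let $\chi_R\uparrow1$ be nonnegative compactly supported continuous functions, with $\chi_R=1$ on $\{|y|\le R\}$. Then
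\begin{align*}
u^\infty(x)=\inf_R\ \lim_{n\to\infty}\int\theta(y-x)(1-\chi_R(y))\,\bb_n(dy).
\end{align*}
It follows that $0\le u^\infty(x)\le e^{\omega(|x|)}u^\infty(0)$, and that $u^\infty(0)\le\liminf_nu_n^R(0)$ for every $R$. The same holds for $v^\infty$. Fatou's lemma and Lemma \ref{res-mid} give
\begin{align*}
\EE[u^\infty(0)v^\infty(0)]\le C\inf_RK(R)=0.
\end{align*}
Hence, almost surely, one of the two defects vanishes identically.

The marginals of $\pi$ are $\mu-\xi$ and $\nu-\xi'$, with $\xi=u^\infty\aa$ and $\xi'=v^\infty\bb$. They have the same density, and $\bar\mu=\bar\nu$, so that $\bar\xi=\bar\xi'$. One of these two numbers is zero, hence both are. Therefore $\xi=\xi'=0$ almost surely. The defects satisfy \eqref{eq-harnack} and $\aa,\bb\neq0$, so both defects vanish.
\end{proof}

\subsection*{The marginals of the iteration}

\begin{lemma}\label{res-marg}
Let $(\mu,\nu)$ be admissible. The functions \eqref{eq-iter} are almost surely positive and finite. The measure $\pi_n$ is stationary with marginals $f_n\mu$ and $\nu$, where $f_n:=u_{n+1}/u_n$, and $\av{|f_n-1|\mu}\to0$.
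\end{lemma}

\begin{proof}
All these functions satisfy \eqref{eq-harnack}, and $\EE v_0(0)=\int\theta<\infty$. Suppose that $u_n$ and $v_n$ are finite. The second marginal of $\pi_n$ is $\nu$, so its first marginal $f_n\mu$ has intensity one. Thus $u_{n+1}$ is finite somewhere, hence everywhere. Likewise, $\pi_n':=f_n(x)^{-1}\pi_n$ has the marginals $\mu$ and $g_n\nu$, with $g_n:=v_{n+1}/v_n$, and $v_{n+1}$ is finite.

Put $\alpha_n:=\av{\sqrt{f_n}\,\mu}$ and $\beta_n:=\av{\sqrt{g_n}\,\nu}$. Both are at most one. The number $g_n(y)$ is the mean of $1/f_n$ under $\pi_n(dx\,|\,y)$. By \eqref{eq-mt} and Jensen's inequality,
\begin{align*}
\alpha_n=\av{f_n(x)^{-1/2}\,\pi_n}\le\beta_n.
\end{align*}
The same argument with $\pi'_n$ gives $\beta_n\le\alpha_{n+1}$. Let $\alpha$ be the common limit. By the arithmetic-geometric inequality,
\begin{align}\label{eq-amgm}
\frac1{2n}\sum_{k<n}\Big(\sqrt{f_k(x)}+\sqrt{g_k(y)}\Big)\ge\Big(\frac{u_n(x)v_n(y)}{v_0(y)}\Big)^{1/(4n)}.
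\end{align}
As in \eqref{eq-low}, $u_n(x)v_n(y)$ has a positive lower bound which does not depend on $n$. So the lower limit of the right-hand side is at least one.

Cut $\Rd$ into cubes $B$ of side $L$ along an independent uniformly shifted grid, and set
\begin{align*}
\Gamma:=\sum_B\frac{\1_B\mu\otimes\1_B\nu}{\mu(B)\vee\nu(B)},
\end{align*}
with $0/0=0$. This measure is stationary and its marginals are dominated by $\mu$ and $\nu$. Integrating \eqref{eq-amgm} against $\Gamma$, Fatou's lemma yields $\alpha\ge\av\Gamma=L^{-d}\EE[\mu(Q_L)\wedge\nu(Q_L)]$. This tends to one by \eqref{eq-erg}, so $\alpha=1$. Finally, the Cauchy--Schwarz inequality gives $\av{|f_n-1|\mu}\le2(1-\alpha_n^2)^{1/2}$.
\end{proof}

Theorem \ref{res-B} is now proved.

\subsection*{Uniqueness for power tails}

\begin{proposition}[Uniqueness]\label{res-uniq}
Let $\theta$ be as in Theorem \ref{res-A}. Two jointly stationary solutions $\pi,\pi'$ with the same admissible marginals coincide almost surely.
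\end{proposition}

\begin{proof}
Fix $L\ge1$ and set
\begin{align*}
B:=Q_L,\qquad\sigma(x):=(1+|x|/L)^{-s},\qquad\ell(z):=1\wedge(|z|/L).
\end{align*}
The constants $C$ depend only on $\theta$ and $d$. We use two bounds on the kernel:
\begin{align}
L^{-s}\sigma(x)\sigma(y)&\le C(\sigma(x)+\sigma(y))\,\theta(y-x),&&\textrm{for all }x,y,\label{eq-k1}\\
\ell(y-x)^s\,\theta(y-x)&\le CL^{-s}\sigma(x)\sigma(y),&&\textrm{if }x\in B\textrm{ or }y\in B.\label{eq-k2}
\end{align}
The first one holds because $1+|y-x|\le2(L+|x|\vee|y|)$. In the second one, the left-hand side is at most $C(L+|y-x|)^{-s}$. If $x\in B$, then $\sigma(x)\asymp1$ and $L+|y-x|\asymp L+|y|$; the case $y\in B$ is symmetric.

\Step{Normalization}
Let $S:=\int\sigma\,d(\mu+\nu)$. Since $s>d$, we have $\EE S\le CL^d$. Integrating \eqref{eq-k1} against $\aa\otimes\bb$ gives $L^{-s}\aa(\sigma)\bb(\sigma)\le CS$, where $\aa(\sigma):=\int\sigma\,d\aa$. The same holds for the factors $\aa',\bb'$ of $\pi'$. We choose the free multiplicative constants, depending on $L$, such that $\aa(\sigma)=\bb(\sigma)$ and $\aa'(\sigma)=\bb'(\sigma)$. Each of these four numbers is then at most $(CL^sS)^{1/2}$, and so the mixed products are controlled too:
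\begin{align}\label{eq-mixed}
L^{-s}\aa'(\sigma)\bb(\sigma)\le CS,\qquad L^{-s}\aa(\sigma)\bb'(\sigma)\le CS.
\end{align}

\Step{The entropy is a boundary term}
The functions $f:=\log(u/u')$ and $g:=\log(v/v')$ are bounded on $B$. We have $\aa'=e^f\aa$, $\bb'=e^g\bb$ and $\pi'=e^{f(x)+g(y)}\pi$. Since $\pi$ and $\pi'$ have the same marginals,
\begin{align*}
\mathcal E_L&:=\int_{B\times B}(f(x)+g(y))\,d(\pi'-\pi)\\
&\ =\int_{B\times B^c}f(x)\,d(\pi-\pi')+\int_{B^c\times B}g(y)\,d(\pi-\pi').
\end{align*}
Let $0<\ep<1$ and write $\ell$ for $\ell(y-x)$. From $\log t\le t$ we get
\begin{align*}
f(x)\le\ep\,\ell^se^{f(x)}+\log\frac1{\ep\ell^s}.
\end{align*}
Now $e^{f(x)}\pi=\theta(y-x)\,\aa'\otimes\bb$. With \eqref{eq-k2} and \eqref{eq-mixed}, we obtain
\begin{align*}
\int_{B\times B^c}f(x)\,d\pi\le C\ep S+\int_{B\times B^c}\log\frac1{\ep\ell^s}\,d\pi.
\end{align*}
The three other terms are bounded in the same way, because each of the measures $e^{-f}\pi'$, $e^g\pi$ and $e^{-g}\pi'$ equals $\theta(y-x)\,\aa\otimes\bb'$ or $\theta(y-x)\,\aa'\otimes\bb$.

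\Step{Conclusion}
Let $q$ be the displacement measure of $\pi+\pi'$. Since $|B\setminus(B-z)|\le CL^d\ell(z)$, formula \eqref{eq-mt} gives
\begin{align*}
L^{-d}\,\EE\mathcal E_L\le C\ep+C\int\ell(z)\log\frac1{\ep\ell(z)^s}\,q(dz).
\end{align*}
The integrand is bounded uniformly in $L$ and tends to zero as $L\to\infty$. As $\ep$ is arbitrary, $L^{-d}\EE\mathcal E_L\to0$.

Consider the stationary measure $h:=(\sqrt{d\pi'/d\pi}-1)^2\pi\le\pi+\pi'$. The inequality $(\sqrt t-1)^2\le(t-1)\log t$ shows that $h(B\times B)\le\mathcal E_L$. By \eqref{eq-mt}, $L^{-d}\EE h(B\times B)\to\av h$. Hence $h=0$, that is $\pi=\pi'$.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{res-A}}

A stationary solution exists by Theorem \ref{res-B}, and it is unique by Proposition \ref{res-uniq}. Any two stationary solutions can be realized conditionally independently given $(\mu,\nu)$. They are then jointly stationary, hence equal. So the conditional law of a solution given $(\mu,\nu)$ is a Dirac mass, the same for all solutions. Thus $\pi$ and $w$ are measurable functions of $(\mu,\nu)$.

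Let now $\tilde\pi_n$ denote either the iterate $\pi_n$, or the finite-volume solution in the cube $Q_{L_n}-U_n$. Here $L_n\to\infty$, and $U_n$ is uniform in $Q_{L_n}$ and independent of $(\mu,\nu)$. In the second case, $(\tilde\pi_n,\pi)$ has the law of $(\pi^{L_n},\pi)$ seen from $U_n$. In both cases, $\tilde\pi_n$ is homogeneous with bound $1$. Its marginals converge to $\mu$ and $\nu$ in probability, in total variation on bounded sets, by Lemma \ref{res-marg} or by \eqref{eq-erg}.

By Proposition \ref{res-comp} and uniqueness, $(\mu,\nu,\tilde w_n)$ converges in law to $(\mu,\nu,w)$. Approximating $w$ in probability by continuous functions of $(\mu,\nu)$, we deduce that $\tilde w_n\to w$ in probability. Hence $|\tilde\pi_n-\pi|$ tends to zero in probability on bounded sets. Since $(\pi-\tilde\pi_n)^+\le\pi$, dominated convergence gives $\EE(\pi-\tilde\pi_n)^+(Q_1\times\Rd)\to0$. As $\EE\tilde\pi_n(Q_1\times\Rd)\le1=\av\pi$, it follows that
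\begin{align*}
\EE|\tilde\pi_n-\pi|(Q_1\times\Rd)\longrightarrow0.
\end{align*}
This is the first announced limit. It implies the second one, because each point of $Q_{L_n}$ belongs to $U_n+Q_1$ with probability at least $(2L_n)^{-d}$. \hfill$\Box$

\section{Failure of uniqueness}\label{sec-nonuniq}

\begin{proposition}\label{res-nonuniq}
Let $d\ge2$, and let $\theta$ satisfy \eqref{eq-family} with $\kappa>0$ and $\gamma<1$. Some admissible pair has two distinct jointly stationary solutions.
\end{proposition}

The proof occupies this section. It uses a series-parallel network, of the kind known in statistical mechanics as a hierarchical lattice.

\subsection*{A planar circuit}

Fix an integer $k$ such that $(2k)^\gamma\ge4$, and set
\begin{align*}
\ell_n:=(2k)^{n-1},\qquad R_n:=(9\cdot2^n-8)(2k)^n.
\end{align*}
For $n\ge1$, $\ell_n$ divides $R_{n-1}$ and $R_n=4k(R_{n-1}+4\ell_n)$. We build graphs $N_n$ with vertices in $\ZZ^2\cap[0,R_n]^2$. The lower left corner of the square is the \emph{source} and the upper right corner is the \emph{sink}.

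The graph $N_0$ is a single edge from $(0,0)$ to $(1,1)$. Its copies are called \emph{resistors}. To build $N_n$, cut $[0,R_n]^2$ into $4k\times4k$ square cells, and centre a translate of $N_{n-1}$ in each cell. Group the rows of cells into four \emph{tiers} of $k$ consecutive rows. Add the following \emph{wires}, made of edges of the lattice $\ell_n\ZZ^2$, which we call edges of generation $n$:
\begin{enumerate}[-]
\item the five horizontal segments of length $R_n$ which bound the tiers;
\item in each tier and each column, a vertical segment at distance $\ell_n$ to the left of the copies, from the bottom of the tier up to the height of the highest source, and one horizontal edge from this segment to each of the $k$ sources;
\item symmetrically, a vertical segment at distance $\ell_n$ to the right of the copies, from the top of the tier down to the height of the lowest sink, and one horizontal edge from this segment to each of the $k$ sinks.
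\end{enumerate}
The wires form five disjoint trees, numbered $0,\dots,4$ from the bottom. The four tiers are in series, and each consists of $4k^2$ copies in parallel. The graph $N_n$ contains $(4k)^{2n}\asymp R_n^2$ resistors.

\Step{The current}
Send a unit current through $N_0$, from source to sink. Inductively, let each copy of $N_{n-1}$ carry its current $(4k^2)^{n-1}$. On the five trees, there is a unique way to complete this into a flow of strength $(4k^2)^n$ from the source to the sink of $N_n$. Orient each edge $e$ along the flow, and call $j_e\ge0$ its current. The graph $N_m$ has at most $C2^m$ edges of generation $m$, each with current at most $(4k^2)^m$. Therefore, in $N_n$,
\begin{align}\label{eq-gen}
\sum_{e\textrm{ of generation }m}j_e\le C\,2^{-m}(4k)^{2n},\qquad0\le m\le n,
\end{align}
where the resistors form generation $0$.

\Step{The voltage}
On $N_0$, let $W$ be $0$ at the source and $1$ at the sink. On $N_n$, let $W=i\,4^{n-1}$ on the tree number $i$. On each copy lying between the trees $i$ and $i+1$, add $i\,4^{n-1}$ to the voltage of $N_{n-1}$. Thus $W$ increases by one across each resistor and is constant along all other edges.

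\begin{lemma}[Insulation]\label{res-insul}
Let $x,x'$ be vertices of $N_n$, and let $y$ be the midpoint of an edge $e$ of length $2\rho$.
\begin{enumerate}[(a)]
\item $|W(x)-W(x')|\le4|x-x'|^\gamma$.
\item If $x$ is not an end of $e$, then $|y-x|\ge\rho\sqrt{1+k^{-2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $N_0$, and we argue by induction. Two distinct vertices which do not belong to a common copy of $N_{n-1}$ are at distance at least $\ell_n$. Since $0\le W\le4^n\le4\ell_n^\gamma$, this gives (a). It also shows that the source and the sink of $N_n$ are at distance at least $\ell_n$ from all other vertices, which is true for $n=0$ as well.

For (b), suppose first that $e$ lies in a copy of $N_{n-1}$. The vertices of this copy are covered by the induction, and the others satisfy $|y-x|\ge\ell_n\ge\sqrt2\rho$. Suppose now that $e$ has generation $n$, so that $\rho=\ell_n/2$. The points of $\ell_n\ZZ^2$ other than its ends are at distance at least $\sqrt5\rho$ from $y$. The copies which $e$ does not touch are at distance at least $2\rho$. If $e$ touches a copy, it does so at a source or sink $x_o$, and it points away from the copy. The other vertices of this copy then satisfy $|y-x|^2\ge\rho^2+|x-x_o|^2\ge\rho^2+\ell_{n-1}^2=\rho^2(1+k^{-2})$.
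\end{proof}

\subsection*{Two finite Schrödinger systems}

Take the disjoint union of the graphs $N_n\times\{z\}$, for $z\in\{0,\dots,R_n-1\}^{d-2}$. It has $b_n\asymp R_n^d$ resistors. Let $y_e$ be the midpoint of the edge $e$, $\rho(y_e)$ its half-length, and $W(y_e)$ the mean of $W$ at its two ends. For a vertex $x$ and a midpoint $y$, put
\begin{align*}
\Lambda(x,y):=|y-x|^\gamma-\rho(y)^\gamma.
\end{align*}
By Lemma \ref{res-insul}, $\Lambda\ge0$ and $|W(y)-W(x)|\le\frac12+4(2|y-x|)^\gamma$. Moreover,
\begin{align}\label{eq-slack}
|W(y)-W(x)|\le C\Lambda(x,y)\qquad\textrm{whenever }|y-x|\ge1.
\end{align}
Indeed, if the planar projection of $x$ is not an end of the projected edge of $y$, then $\Lambda\asymp|y-x|^\gamma$. Otherwise, either $W(x)=W(y)$, or the edge is a resistor, in which case $|W(y)-W(x)|=1/2$ and $\Lambda\ge1-2^{-\gamma/2}$.

Define
\begin{align*}
\Gamma_n^+:=\sum_ej_e\,\delta_{(\mathrm{tail}(e),\,y_e)},\qquad\Gamma_n^-:=\sum_ej_e\,\delta_{(\mathrm{head}(e),\,y_e)}.
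\end{align*}
They have the same second marginal $\nu_n$. Since the flow is conserved, their first marginals differ only at the sources and sinks of the graphs $N_n\times\{z\}$.

Let $t$ be a large dilation factor. Among the measures with the same marginals as $\Gamma_n^\pm$, let $\pi_n^\pm$ minimize
\begin{align*}
J(\pi):=\sum_{x,y}\pi(x,y)\Big[\log\frac{\pi(x,y)}{\nu_n(y)}-\log\theta(t(y-x))-\bar c(t\rho(y))\Big],
\end{align*}
where $\bar c(r):=\kappa r^\gamma+s\log(1+r)$. This is a finite matrix scaling problem, so $\pi_n^\pm$ has the product form for the kernel $\theta(t\,\cdot)$ \cite{Sin67}.

The function $\log\theta(z)+\bar c(|z|)$ is bounded. With \eqref{eq-gen}, this gives $J(\Gamma_n^\pm)\le Cb_n$. It also shows that the last two terms in the bracket add up to at least $\kappa t^\gamma\Lambda-C$. By Jensen's inequality, for each $y$,
\begin{align*}
\sum_x\pi(x,y)\Big[\log\frac{\pi(x,y)}{\nu_n(y)}+\Lambda(x,y)\Big]\ge-\nu_n(y)\log\sum_xe^{-\Lambda(x,y)}.
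\end{align*}
The vertices lie in $\ZZ^d$ and $\Lambda\ge0$, so $\sum_xe^{-\Lambda(x,y)}\le C\rho(y)^d$. By \eqref{eq-gen} and $\sum_mm2^{-m}<\infty$, the right-hand sides add up to at least $-Cb_n$. Altogether,
\begin{align*}
(\kappa t^\gamma-1)\int\Lambda\,d\pi_n^\pm\le Cb_n,
\end{align*}
with $C$ independent of $n$ and $t$. In view of \eqref{eq-slack}, we can fix $t$ such that
\begin{align*}
\int_{\{|y-x|\ge1\}}|W(y)-W(x)|\,d\pi_n^\pm\le b_n/4,\qquad\forall n.
\end{align*}
On the other hand, the integral of $W(y)-W(x)$ depends only on the marginals. Computing it with $\Gamma_n^\pm$, we find $\int(W(y)-W(x))\,d\pi_n^\pm=\pm b_n/2$. Since $W(y)-W(x)$ is bounded on $\{|y-x|<1\}$, there is $\ep>0$ such that
\begin{align}\label{eq-apart}
|\pi_n^+-\pi_n^-|(\{|y-x|<1\})\ge\ep R_n^d,\qquad\forall n.
\end{align}

\subsection*{Completion of the proof of Proposition \ref{res-nonuniq}}

Look at all these measures from a common uniform point of $[0,R_n]^d$, and dilate space by $t$. Then $\pi_n^\pm$ have the product form for $\theta$, and they are homogeneous with a common bound.

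Along a subsequence, $\Gamma_n^+$ converges in law to a stationary measure $\Gamma$ of finite intensity. Let $\mu,\nu$ be its marginals. By \eqref{eq-gen}, long edges carry uniformly little mass, so the marginals of $\Gamma_n^+$ converge to $(\mu,\nu)$. Those of $\Gamma^-_n$ agree with them on any given ball, with probability tending to one. The squares of the copies of $N_m$ fill a fraction at least $(1-2^{-m})^2$ of $[0,R_n]^2$, so $\mu\ne0$ almost surely. By mass transport, $\bar\mu=\bar\nu>0$.

By Proposition \ref{res-comp}, a further subsequence of $(\pi_n^+,\pi_n^-)$ converges in law to jointly stationary solutions $(\pi^+,\pi^-)$ with the same marginals. The atoms counted in \eqref{eq-apart} lie on a fixed lattice. Their masses are bounded, since they belong to edges of generation $0$ or $1$. Hence there is $\ep'>0$ such that, with probability at least $\ep'$, the masses of $\pi_n^+$ and $\pi_n^-$ differ by at least $\ep'$ at an atom in a fixed ball. This persists in the limit, so $\pi^+\ne\pi^-$ with positive probability. It remains to take an ergodic component of $(\pi^+,\pi^-)$ with finite intensity on which $\pi^+\ne\pi^-$, and to normalize this intensity. \hfill$\Box$

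\section{Failure of existence}\label{sec-nonex}

In this section, $\theta$ satisfies \eqref{eq-family} with $\gamma\ge1$.

\subsection*{The slope of a solution}

\begin{lemma}\label{res-slope}
Let $\gamma=1$, and let $\pi$ be a stationary solution for an admissible pair. There is an invariant random vector $m$, with $|m|\le\kappa$, such that almost surely
\begin{align*}
\log u(x)=m\cdot x+o(|x|),\qquad\log v(x)=-m\cdot x+o(|x|).
\end{align*}
If $Z_\infty=\infty$, then $|m|<\kappa$ almost surely.
\end{lemma}

\begin{proof}
Let $F$ be the convolution of $\log u$ with a smooth compactly supported probability density. By \eqref{eq-harnack}, $F-\log u$ is bounded and $\nabla F$ is a bounded stationary field. By \eqref{eq-erg}, the gradients of the uniformly Lipschitz functions $F(L\,\cdot)/L$ converge weakly to an invariant vector $m$. This gives the first expansion. Similarly, $\log v$ has a slope, which is $-m$ because $\log w(x,x)$ is stationary. The bound $\theta(y-x)\le C(1+|x|)^se^{\kappa|x|}\theta(y)$ shows that $|m|\le\kappa$.

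Set $\phi(z):=\log(u(z)/u(0))-m\cdot z$. By stationarity and bounded convergence, $\EE[\phi(z)\,|\,\mathcal I]=\lim_n\EE[\phi(nz)/n\,|\,\mathcal I]=0$.

By \eqref{eq-ratio}, $\int_{\{|z|\le R\}}\theta(z)\theta(y-z)\,dz\le CZ_R\,\theta(y)$. Integrating against $\bb(dy)$ gives the first of the inequalities
\begin{align*}
\int_{\{|z|\le R\}}\theta(z)u(z)\,dz\le CZ_R\,u(0),\qquad\int\theta(z)u(z)h(z)\,dz\le Cu(0).
\end{align*}
In the second one, $h(z):=1\wedge[\nu(z+Q_1)/w(z,z)]$ is a stationary field; the inequality follows from $u(0)=\int\theta\,v^{-1}d\nu$ and \eqref{eq-harnack}.

On the event $\{|m|=\kappa\}$, the measure
\begin{align*}
q_R(dz):=Z_R^{-1}(1+|z|)^{-s}e^{m\cdot z-\kappa|z|}\1_{\{|z|\le R\}}\,dz
\end{align*}
is a probability, and the two inequalities give $\int e^\phi(1+Z_Rh)\,dq_R\le C$. Apply Jensen's inequality and condition on $\mathcal I$. On this event we get
\begin{align*}
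\EE[\log(1+Z_Rh(0))\,|\,\mathcal I]\le\log C,\qquad\forall R.
\end{align*}
If $Z_\infty=\infty$, this forces $\nu(Q_1)=0$ on the invariant event $\{|m|=\kappa\}$. Since $\bar\nu=1$, this event is null.
\end{proof}

\subsection*{Two ideal gases}

Let $d_o:=d\wedge2$. Take two independent unit Poisson processes on $\RR^{d_o}$. Let $\mu$ and $\nu$ be their products with the counting measure of one independent, uniformly shifted copy of $\ZZ^{d-d_o}$. This pair is admissible, and we identify $\mu$ and $\nu$ with their supports.

From now on, $L\ge4$ runs through the powers of two. Put $D_L:=\sqrt L$ if $d=1$, $D_L:=\sqrt{\log L}$ if $d\ge2$, and $p:=\gamma\vee2$. We need three known facts.

\begin{enumerate}
\item[(P1)] Consider $n\ge2$ independent uniform points in $[0,1]^{d_o}$. The $p$-th power of the $p$-Wasserstein distance between their empirical measure and the uniform law has mean $O(n^{-p/2})$ if $d_o=1$ \cite{BL19}, and $O((\log n/n)^{p/2})$ if $d_o=2$ \cite{AKT84,Led19}. Hence, with $\lambda_L:=\mu(Q_L)/\nu(Q_L)$, there are couplings $\Gamma_L$ of $\1_{Q_L}\mu$ and $\lambda_L\1_{Q_L}\nu$ such that
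\begin{align*}
X_L:=D_L+L|\lambda_L-1|+\Big(L^{-d}\int|y-x|^p\,d\Gamma_L\Big)^{1/p}
\end{align*}
satisfies $\EE X_L^p\le CD_L^p$. We set $X_L:=D_L$ if $\mu(Q_L)\nu(Q_L)=0$.

\item[(P2)] There are powers of two $1\le r_L\le CD_L$ with the following property. Almost surely, for large $L$, every cube of the partition of $Q_L$ into cubes of side $r_L$ contains between $r_L^d/2$ and $2r_L^d$ points of $\nu$. This follows from Chernoff's bound and the Borel--Cantelli lemma.

\item[(P3)] Whatever the random coupling $\pi$ of $\mu$ and $\nu$, the ratio $T_L/D_L$ does not tend to zero in probability, where
\begin{align*}
T_L:=L^{-d}\int_{\{x\in Q_L\textrm{ or }y\in Q_L\}}|y-x|\,d\pi.
\end{align*}
Indeed, $L^dT_L\ge\int\zeta\,d(\mu-\nu)$ for every $1$-Lipschitz function $\zeta$ vanishing outside $Q_L$. If $d=1$, take a tent function and apply the central limit theorem. If $d=2$, by \cite[Lemma 2.5]{HMO21} the supremum over $\zeta$ is at least a constant times $L^2\sqrt{\log L}$, with probability tending to one. If $d\ge3$, multiply the planar test function by a cutoff at scale $L$ in the other variables.
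\end{enumerate}

\begin{proposition}\label{res-ideal}
Let $\kappa>0$. If $\gamma>1$, this pair has no stationary solution. If $\gamma=1$, every stationary solution satisfies $|m|=\kappa$ almost surely.
\end{proposition}

The strategy, which is to contradict (P3) by an iteration over scales, comes from \cite{HMO21,HMO23}. We replace their harmonic approximation by a Caccioppoli inequality for the potentials.

\begin{proof}
Suppose that the statement fails for some $\pi$. If $\gamma=1$, condition on the invariant event $\{|m|<\kappa\}$. By ergodicity, this does not change the law of $(\mu,\nu)$. The solution is a doubly stochastic matrix
\begin{align}\label{eq-matrix}
\pi(x,y)=e^{-c(y-x)-F(x)-G(y)}\le1,\qquad x\in\mu,\ y\in\nu.
\end{align}
If $\gamma>1$, we take $c=-\log\theta$. If $\gamma=1$, we twist the kernel as in \cite{Leo19} and take $c(z)=-\log\theta(z)-m\cdot z$. Then $F(x)=o(|x|)$ and $G(y)=o(|y|)$, by Lemma \ref{res-slope}. In both cases
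\begin{align*}
2\delta|z|^\gamma-C\le c(z)\le C(1+|z|^\gamma)
\end{align*}
for some $\delta>0$. In this proof the constants may be random, but they do not depend on $L$. The estimates hold almost surely for large $L$.

\Step{Step 1. Growth of the potentials}
We claim that
\begin{align}\label{eq-growth}
F(x)\ge-o(|x|^\gamma),\qquad G(y)\ge-o(|y|^\gamma).
\end{align}
Only the case $\gamma>1$ needs a proof. Put $g(y):=\sum_x\pi(x,y)|y-x|^{\gamma-1}$. To see that $g(y)$ is finite, choose finitely many points $y_i\in\nu$ whose convex hull has $y$ in its interior. There is $\ep>0$ such that $\min_i|y_i-x|\le|y-x|-\ep$ for all distant $x$. Hence $\theta(y-x)|y-x|^{\gamma-1}\le C\sum_i\theta(y_i-x)$, while $\sum_x\theta(y_i-x)e^{-F(x)}=e^{G(y_i)}<\infty$.

For $y,y'\in\nu$, we have $e^{G(y')-G(y)}=\sum_x\pi(x,y)e^{c(y-x)-c(y'-x)}$. By Jensen's inequality,
\begin{align}\label{eq-grad}
G(y)-G(y')\le Cr\,(r^{\gamma-1}+g(y)),\qquad\textrm{if }r\ge1\vee|y-y'|.
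\end{align}
By \eqref{eq-rare}, the points where $g\le M$ have positive density for some $M$. Call them good, and fix one of them, $y_o$. Let $\ep>0$. By \eqref{eq-erg}, for large $L$, every point of $Q_L$ is within $\ep L$ of a good point. So each $y\in\nu\cap Q_L$ is reached from $y_o$ in at most $C/\ep$ steps of length at most $3\ep L$, all starting from good points. Summing \eqref{eq-grad} gives $G(y_o)-G(y)\le C\ep^{\gamma-1}L^\gamma$. This proves \eqref{eq-growth} for $G$, and the argument for $F$ is symmetric.

From \eqref{eq-growth} and $e^{G(y)}=\sum_xe^{-c(y-x)-F(x)}$ we get $|G(y)|\le C(1+|y|^\gamma)$. By \eqref{eq-matrix} and \eqref{eq-growth}, for each $\ep>0$ the restriction of $\pi$ to $\{|y-x|\ge\ep(|x|+|y|)\}$ has finite moments of all orders. Consequently, the pairs with one end in a cube $Q_L$ and the other outside $Q_{2L}$ contribute $O(1)$ to the integrals below. In particular,
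\begin{align*}
A_L:=L^{-d}\int_{\{x\in Q_L\textrm{ or }y\in Q_L\}}|y-x|^\gamma\,d\pi=O(L^\gamma).
\end{align*}

\Step{Step 2. A Caccioppoli inequality}
Let $\eta$ be a $C/L$-Lipschitz function with $\1_{Q_{2L}}\le\eta\le\1_{Q_{4L}}$. Write $\Gamma=\Gamma_{8L}$, $\lambda=\lambda_{8L}$, and
\begin{align*}
P:=-\int\eta(x)(F(x)+G(y))\,d\pi,\qquad I:=-\int\eta(x)(F(x)+G(y))\,d\Gamma.
\end{align*}
By \eqref{eq-matrix}, $-F-G=c+\log\pi$. We use $a\log a+ab\ge-e^{-b}$, with $a=\pi(x,y)$ and $b=\delta|y-x|^\gamma$. Since $\sum_{x\in Q_{4L}}\sum_ye^{-\delta|y-x|^\gamma}=O(L^d)$ by \eqref{eq-erg}, we obtain
\begin{align*}
P\ge\delta L^dA_L-CL^d.
\end{align*}
Let $H:=G-t$, for any constant $t=O(L^\gamma)$. Comparing the marginals of $\pi$ and $\Gamma$,
\begin{align*}
P-I=\int(\eta(y)-\eta(x))H(y)\,d(\pi-\Gamma)-(1-\lambda)\int\eta H\,d\nu.
\end{align*}
Denote by $\|\cdot\|_a$ the $L^a$-norm for the uniform probability on $\nu\cap Q_{8L}$, and by $\gamma'$ the conjugate exponent of $\gamma$. Hölder's inequality gives
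\begin{align}\label{eq-cacc}
A_L\le C\Big[1+L^{-d}I^++L^{-1}\|H\|_{\gamma'}\big(A_{8L}^{1/\gamma}+X_{8L}\big)\Big].
\end{align}

\Step{Step 3. The case $\gamma=1$}
Take $t=0$, so that $\|H\|_\infty=o(L)$. Given $\ep>0$, the quantity
\begin{align*}
S(x):=\sup_{y\in\nu}\,\{-F(x)-G(y)-\ep|y-x|\}
\end{align*}
is finite, and it is a function of $(\pi,x)$ which is invariant under translations. In $I$, we bound $-F-G$ by $M+\ep|y-x|$ if $S(x)\le M$, and by $c(y-x)\le C(1+|y-x|)$ otherwise. The Cauchy--Schwarz inequality yields
\begin{align*}
L^{-d}I\le CM+C\Big[\ep+\big(L^{-d}\mu(Q_{4L}\cap\{S>M\})\big)^{1/2}\Big]X_{8L}.
\end{align*}
Since $X_L\to\infty$, \eqref{eq-rare} shows that $L^{-d}I^+=o(X_{8L})$. Then \eqref{eq-cacc} becomes
\begin{align}\label{eq-rec1}
A_L\le o(1)\,(A_{8L}+X_{8L}).
\end{align}

\Step{Step 4. The case $\gamma>1$}
As $-F-G\le c$, we have $L^{-d}I\le CX_{8L}^\gamma$. Cut $Q_{8L}$ into the cubes of side $r=r_{8L}$ given by (P2). By \eqref{eq-grad}, if $y$ and $y'$ lie in equal or adjacent cubes, then
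\begin{align*}
|G(y)-G(y')|\le Cr\,(r^{\gamma-1}+g(y)+g(y')).
\end{align*}
Choose $1\le a<\gamma'$ with $1/a-1/\gamma'<1/d$. Apply the discrete $(L^{\gamma'},L^a)$ Sobolev--Poincaré inequality to the averages of $G$ over the cubes, and let $t$ be their mean. Adding the oscillation of $G$ inside the cubes, we obtain
\begin{align*}
L^{-1}\|H\|_{\gamma'}\le C\big(r^{\gamma-1}+\|g\|_a+(r/L)\|g\|_{\gamma'}\big).
\end{align*}
Jensen's inequality gives $\|g\|_{\gamma'}\le CA_{8L}^{1/\gamma'}$. Hölder's inequality gives
\begin{align*}
\|g\|_a\le M+\|\1_{\{g>M\}}\|_1^{1/a-1/\gamma'}\|g\|_{\gamma'}.
\end{align*}
By \eqref{eq-rare}, it follows that $L^{-1}\|H\|_{\gamma'}\le CX_{8L}^{\gamma-1}+o(1)A_{8L}^{1/\gamma'}$. Insert this in \eqref{eq-cacc} and use Young's inequality. For every $\tau>0$,
\begin{align}\label{eq-rec2}
A_L\le\tau A_{8L}+C_\tau X_{8L}^\gamma.
\end{align}

\Step{Step 5. Iteration}
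Take $\tau=8^{-\gamma-1}$ and set $Y_L:=\sum_{i\ge0}\tau^iX_{8^{i+1}L}^\gamma$. By (P1) and $D_{8L}\le8D_L$, the variables $Y_L/D_L^\gamma$ are bounded in $L^1$. By Step 1, $\tau^iA_{8^iL}\to0$ as $i\to\infty$.

If $\gamma=1$, iterating \eqref{eq-rec1} gives $T_L=A_L\le o(1)Y_L$. If $\gamma>1$, iterating \eqref{eq-rec2} gives $A_L\le CY_L$, and by Hölder's inequality
\begin{align*}
T_L\le CM+\Big(L^{-d}\pi\big(\{|y-x|>M\}\cap\{x\in Q_L\textrm{ or }y\in Q_L\}\big)\Big)^{1/\gamma'}A_L^{1/\gamma}.
\end{align*}
Apply \eqref{eq-rare} to the two marginals of $\1_{\{|y-x|>M\}}\pi$. In both cases, $T_L/D_L\to0$ in probability. This contradicts (P3).
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{res-C}}

\Step{Proof of (a)}
In the cases (i), (ii) and (iii), Theorem \ref{res-B} applies by Section \ref{sec-ex}. Three cases remain.
\begin{enumerate}[-]
\item If $\kappa=0$ and $s\le d$, then $Z_\infty=\infty$ and Lemma \ref{res-slope} would give $|m|<0$. So no admissible pair has a stationary solution.
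\item If $\kappa>0$, $\gamma=1$ and $s\le(d+1)/2$, then again $Z_\infty=\infty$. For the ideal gases, a stationary solution would satisfy $|m|<\kappa$ by Lemma \ref{res-slope}, and $|m|=\kappa$ by Proposition \ref{res-ideal}.
\item If $\kappa>0$ and $\gamma>1$, Proposition \ref{res-ideal} applies directly.
\end{enumerate}

\Step{Proof of (b)}
Case (i) is Theorem \ref{res-A}. In case (ii), uniqueness fails by Proposition \ref{res-nonuniq}. In case (iii), take $\mu=\nu=\mathrm{Leb}$. For each $|m|<\kappa$, a constant multiple of $e^{m\cdot(y-x)}\theta(y-x)\,dxdy$ is a stationary solution. In all other cases, existence fails by (a). \hfill$\Box$

\end{document}
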